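# Simultaneous Global Optimality in the Estimation of Conditional Quantile Functions and Their Derivatives

Claude

*Autonomous unpublished manuscript*

Suppose that $Y=\theta(X)+\varepsilon$, where the $d$-dimensional regressor $X$ has a continuous positive density, and $\varepsilon$ is independent of $X$, has $\alpha$th quantile $0$, and has a continuous positive density near $0$. Let $\theta$ lie in a known Hölder class of order $p$, let $T(\theta)$ be a derivative of order $m<p$, and put $r=(p-m)/(2p+d)$. Without knowing the laws of $X$ and $\varepsilon$, we construct one estimate of $T(\theta)$ whose error on a cube is $O(n^{-r})$ in every $L_q$-norm, $q<\infty$, and at most $(2^{1-2r}K_*+o(1))(\log n/n)^r$ in $L_\infty$-norm. Here $K_*$ is the Korostelev–Donoho constant at the Fisher information of $\varepsilon$. For regular error laws, such as the normal, Cauchy and Laplace laws, $K_*$ is the minimax constant in $L_\infty$, and the factor $2^{1-2r}$ cannot be lowered: any smaller factor forces the worst-case $L_q$-error up to order $(\log n/n)^r$. For these laws we also determine the trade-off between the two errors, to first order, through a deterministic extremal problem.

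*AMS subject classifications:* primary 62G08, 62G20; secondary 62C20, 62G35.

*Key words and phrases:* regression quantiles, exact constants, simultaneous optimality, local modulus of continuity.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $\theta(X)$ be the conditional $\alpha$th quantile of $Y$, where $0<\alpha<1$. Answering a question of Stone [15], Chaudhuri [5] showed that a derivative of $\theta$ can be estimated at rate $(\log n/n)^r$ in $L_\infty$ (his Theorem 3.2) and at rate $n^{-r}$ in $L_q$, $q<\infty$ (his Theorem 3.3). These theorems use two different estimates, and their constants are unspecified. For the second estimate, the uniform bound obtained is only $n^{-r}\sqrt{\log n}$. We ask how well a single estimate can do in both norms.

Later work treats neighbouring questions. Guerre and Sabbah [10] obtain the global rates for errors depending on $X$ and for a range of quantile levels. Brown, Cai and Zhou [2] adapt to unknown smoothness in median regression. For Gaussian noise, the exact minimax constant in $L_\infty$ was found by Korostelev [12] and Donoho [7], and extended to random design by Bertin [1] and Gaïffas [9].

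Two papers are closest to our question. Schmidt-Hieber [13] attains the rates for all $1\le q\le\infty$ with one adaptive estimate under Gaussian noise, without sharp constants. Cai, Low and Zhao [4] find a conflict between integrated and pointwise risk on Besov classes for which the two minimax rates differ.

We show that the $L_q$ and $L_\infty$ criteria conflict on Hölder classes, and we locate the conflict exactly. Suppose that the error law is regular, and that the uniform error is required to be at most $K(\log n/n)^r$. Put $K^\sharp=2^{1-2r}K_*$.

* If $K<K_*$, the requirement cannot be met.
* If $K_*<K<K^\sharp$, it can be met, but only with a worst-case $L_q$-error of order $(\log n/n)^r$. We determine the least such error to first order.
* If $K>K^\sharp$, it costs nothing in $L_q$. Any estimate can be modified to meet it while its $L_q$-error grows by only $o(n^{-r})$.

In particular, every estimate that is asymptotically exactly minimax in $L_\infty$ has the wrong *rate* in every $L_q$, $q<\infty$. The first statement is of the Korostelev–Donoho type and is included for completeness. To our knowledge the other two are new even for Gaussian errors. The third needs only the distributional conditions of [5]. Unlike the estimates in [5], ours use the Hölder constant as well as $p$.

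Several ingredients are borrowed. The initial fit is that of [5], and estimating a score function goes back to Stone [14]. Envelopes of functions that pass local residual tests appear in Davies, Kovac and Meise [6]. Truncating an estimate to limit its worst error is the idea of Efron and Morris [8], and a truncation is also used in [13]. The link with optimal recovery is from [7], and moduli of continuity at a fixed function were used by Cai and Low [3].

## 2. Description of the Estimates

Let $C=[-\frac12,\frac12]^d$ lie in an open set $V$, and fix a closed cube $C'\subset V$ containing $C$ in its interior. The norms $\|\cdot\|_q$ are taken over $C$. Write $[v]$ for the order of a multi-index $v$. Given an integer $k\ge0$, $0<\gamma\le1$ and $c>0$, let $\Theta$ be the set of $\theta\in C^k(V)$ such that
$$|D^v\theta(x)-D^v\theta(y)|\le c|x-y|^\gamma\qquad(x,y\in V,\ [v]=k).$$
Let $H$ be the same class for $V=R^d$ and $c=1$. Put $p=k+\gamma$ and $T(\theta)=D^u\theta$, where $[u]=m\le k$. Throughout, $n$ is large and
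$$h=\Big(\frac{\log n}{n}\Big)^{1/(2p+d)},\quad \rho_n=h^{p-m}=\Big(\frac{\log n}n\Big)^r,\quad \lambda^2=\frac{2d\log n}{2p+d},\quad \ell=\log\log n .$$

*The bin estimate.* Given $\nu$ observations, cut $C'$ into $\lceil\nu^{1/(2p+d)}\rceil^d$ equal bins. On each bin, fit a polynomial of degree at most $k$ by minimizing the check loss $t(\alpha-1\{t<0\})$. Derivatives of the fit are taken bin by bin.

*Pseudo-responses.* Split the sample into three parts, the first two of size $n_1=\lfloor n/\sqrt{\log n}\rfloor$. Let $\tilde\theta$ be the bin estimate from the first part. Fix smooth compactly supported functions $\psi_1,\psi_2,\dots$ with $|\psi_j|,|\psi_j'|,|\psi_j''|\le1$, whose scalar multiples are dense in $C_c^1(R)$ for the norm $\sup|\psi|+\sup|\psi'|$.

Let $\hat\mu_j,\hat a_j,\hat v_j$ be the averages of $\psi_j,\psi_j',\psi_j^2$ over the residuals $Y_i-\tilde\theta(X_i)$ of the second part with $X_i\in C'$. Choose $j\le\ell$ to maximize $\hat a_j^2/(\hat v_j+1/\ell)$, call the maximum $\hat I$, and drop the index $j$. For observations of the third part with $X_i\in C'$, set
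$$Z_i=\tilde\theta(X_i)+\frac{\psi(Y_i-\tilde\theta(X_i))-\hat\mu}{\hat a}.\tag{2.1}$$

*Envelopes.* Cut $C'$ into equal cubes $Q$, called cells, of side $s\sim h\ell^{-d/\gamma}$. Let $N_Q$ be the number of design points of the third part in $Q$. Let $\bar Z_Q$ and $\bar g_Q$ be the averages of $Z_i$ and $g(X_i)$ over these points.

For $x\in C$, the window $W(x)$ is the cube with $2\lceil\ell h/s\rceil+1$ cells per side centred on the cell of $x$. It lies in $C'$ and contains the ball of radius $\ell h$ about $x$. For a window $W$ put
$$|g|_W^2=\sum_{Q\subset W}\hat I N_Q\,\bar g_Q^{\,2},\qquad |Z-g|_W^2=\sum_{Q\subset W}\hat I N_Q(\bar Z_Q-\bar g_Q)^2,\tag{2.2}$$
and let
$$\mathcal G(x)=\{g\in\Theta:\ |Z-g|_{W(x)}<(1+1/\ell)\lambda\}.$$
Let $U^+(x)$ and $U^-(x)$ be the supremum and infimum of $T(g)(x)$ over $g\in\mathcal G(x)$. They are measurable, since $g$ may be restricted to a countable subset of $\Theta$ that is dense for the norm of $C^k(C')$.

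*The final estimate.* Given an initial estimate $S_n$ of $T(\theta)$ and a tolerance $\Delta$, define
$$\hat T_n(x)=\text{the point of }[\,U^+(x)-\Delta,\ U^-(x)+\Delta\,]\text{ nearest to }S_n(x).\tag{2.3}$$
If $\mathcal G(x)$ or the interval is empty, or a quantity above is undefined, put $\hat T_n(x)=S_n(x)$. The tolerance will be either a prescribed $K\rho_n$ or
$$\hat\Delta=\sup\{|T(g-g')(x)|:\ x\in C,\ g,g'\in\Theta,\ |g-g'|_{W(x)}\le(1+2/\ell)\lambda\}.$$
The construction involves neither $q$ nor the laws of $X$ and $\varepsilon$.

## 3. Main Results

Until Theorem 3.4, $\varepsilon$ is independent of $X$ and has distribution function $F$ with $F(0)=\alpha$. The first two conditions are those of [5].

*Condition 3.1.* On $V$, the regressor has a continuous positive density $w$.

*Condition 3.2.* Near $0$, $F$ has a continuous positive density $f$.

Let $I\in(0,\infty]$ be the least constant such that $(\int\psi'\,dF)^2\le I\int\psi^2\,dF$ for all $\psi\in C_c^1(R)$, with $I=\infty$ if there is none. This is the Fisher information. It is finite exactly when $F$ has an absolutely continuous density with $\int f'^2/f<\infty$, and it then equals that integral [11, Theorem 4.2]. The next condition is used only for lower bounds.

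*Condition 3.3.* $F$ has a positive density on $R$, $I<\infty$, and $\Lambda_t=\log\{f(\varepsilon-t)/f(\varepsilon)\}$ satisfies $E\Lambda_t=-(1+o(1))It^2/2$ and $E\Lambda_t^2=O(t^2)$ as $t\to0$.

Put $w_0=\min_Cw$ and
$$A=\sup\Big\{D^ue(0):e\in H,\ \int_{R^d}e^2\le1\Big\},\qquad K_*=A\,c^{1-2r}\Big(\frac{2d}{(2p+d)Iw_0}\Big)^r,\qquad K^\sharp=2^{1-2r}K_* .$$
If $I=\infty$, then $K_*=K^\sharp=0$. An event holds *with high probability* if its complement has probability $O(e^{-\sqrt{\log n}})$, uniformly in $\theta\in\Theta$. From now on $1\le q<\infty$.

**THEOREM 3.1.** *Assume Conditions 3.1 and 3.2. Take $\Delta=\hat\Delta$ in (2.3), and let $K>K^\sharp$.*

(i) *Whatever the initial estimate $S_n$, with high probability*
$$\|\hat T_n-T(\theta)\|_\infty\le K\rho_n,$$
*and $|\hat T_n-T(\theta)|\le|S_n-T(\theta)|$ outside a subset of $C$ of measure at most $e^{-\sqrt{\log n}}$. On this event,*
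$$\|\hat T_n-T(\theta)\|_q\le\|S_n-T(\theta)\|_q+o(n^{-r}).$$

(ii) *Let $S_n$ be $D^u$ of the bin estimate from all $n$ observations. For each $q$ there is $K_q<\infty$ such that, with high probability,*
$$\|\hat T_n-T(\theta)\|_\infty\le K\rho_n\quad\text{and}\quad\|\hat T_n-T(\theta)\|_q\le K_qn^{-r}.$$

(iii) *Let $n'$ be the largest integer of the form $\lfloor e^{\sqrt i}\rfloor$ not exceeding $n$. For each $\theta\in\Theta$, the estimate in (ii) almost surely satisfies*
$$\limsup_n\rho_n^{-1}\|\hat T_{n'}-T(\theta)\|_\infty\le K^\sharp,\qquad\|\hat T_{n'}-T(\theta)\|_q=O(n^{-r}).$$

The next theorem shows that $K^\sharp$ cannot be improved. The infima are over all estimates, including those that use $F$ and $w$.

**THEOREM 3.2.** *Assume Conditions 3.1–3.3.*

(i) *If $K<K_*$, then $\ \inf_{\hat T}\sup_{\theta\in\Theta}P_\theta(\|\hat T-T(\theta)\|_\infty>K\rho_n)\to1$.*

(ii) *If $K<K^\sharp$, there is $b>0$ such that*
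$$\inf_{\hat T}\sup_{\theta\in\Theta}P_\theta\big(\|\hat T-T(\theta)\|_\infty>K\rho_n\ \text{ or }\ \|\hat T-T(\theta)\|_1>b\rho_n\big)\to1 .$$

To describe the range between the two constants, let $I<\infty$ and define
$$\Omega_n(\theta,x)=\sup\Big\{|T(g-\theta)(x)|:\ g\in\Theta,\ nI\int_{C'}(g-\theta)^2w\le\lambda^2\Big\},$$
$$\Phi_{n,q}(K)=\sup_{\theta\in\Theta}\big\|\big(\rho_n^{-1}\Omega_n(\theta,\cdot)-K\big)_+\big\|_q .$$
For $g\in H$, also put $\omega_g(y)=\sup\{|D^ue(y)|:g+e\in H,\ \int_{R^d}e^2\le1\}$.

**THEOREM 3.3.** *Assume Conditions 3.1 and 3.2 and $I<\infty$. Let $K>K_*$ and $\eta>0$.*

(i) *Take $\Delta=K\rho_n$ in (2.3), with $S_n$ as in Theorem 3.1(ii). For each $q$, with high probability,*
$$\|\hat T_n-T(\theta)\|_\infty\le K\rho_n\quad\text{and}\quad\|\hat T_n-T(\theta)\|_q\le(\Phi_{n,q}(K)+\eta)\rho_n .$$

(ii) *If Condition 3.3 also holds, then*
$$\inf_{\hat T}\sup_{\theta\in\Theta}P_\theta\big(\|\hat T-T(\theta)\|_\infty>K\rho_n\ \text{ or }\ \|\hat T-T(\theta)\|_q>(\Phi_{n,q}(K)-\eta)\rho_n\big)\to1 .$$

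(iii) *If $K<K^\sharp$, then $\liminf\Phi_{n,q}(K)>0$. If $K\ge K^\sharp$, then $\Phi_{n,q}(K)\to0$. If $w$ is constant on $C$, then $\Phi_{n,q}(K)\to K_*\varphi_q(K/K_*)$, where*
$$\varphi_q(\tau)^q=\lim_{L\to\infty}\ \sup_{g\in H}\ L^{-d}\int_{[0,L]^d}\big(\omega_g(y)/A-\tau\big)_+^q\,dy .$$

Finally, we allow the error law to depend on the regressor.

*Condition 3.4.* For $x\in C'$, $P(\varepsilon\le0\mid X=x)=\alpha$. For some $t_1>0$, the conditional law has a density $f(t|x)$ on $|t|\le t_1$ that is positive and Hölder continuous, with some exponent, on $[-t_1,t_1]\times C'$.

**THEOREM 3.4.** *Assume Conditions 3.1 and 3.4, and put $J(x)=f(0|x)^2/\{\alpha(1-\alpha)\}$. Replace $Iw$ by $Jw$, $Iw_0$ by $\min_CJw$, and constancy of $w$ by constancy of $Jw$. Then the conclusions of Theorems 3.1 and 3.3(i), (iii) hold for a modification of (2.1)–(2.2) that again uses neither $w$ nor the error law. The conclusions of Theorems 3.2 and 3.3(ii) hold for the asymmetric Laplace errors*
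$$f(t|x)=f(0|x)\exp\Big\{-\frac{f(0|x)\,t(\alpha-1\{t<0\})}{\alpha(1-\alpha)}\Big\}.$$

## 4. Discussion

(1) Theorem 3.1 gives both rates of [5] for one estimate. It replaces the bound $n^{-r}\sqrt{\log n}$ of [5, Theorem 3.3(ii)] by $(K^\sharp+o(1))\rho_n$, and under Condition 3.3 this is best possible, constant included. Since $S_n$ is arbitrary, any $L_q$ constant attainable without a uniform requirement remains attainable, up to $o(1)$, for every $K>K^\sharp$. No moment of $\varepsilon$ is assumed.

(2) The constant $K^\sharp$ is $K_*$ with $c$ replaced by $2c$. For $p\le1$, the extremal function for $A$ is $(A-|x|^p)_+$, so
$$A=\Big(\frac{(p+d)(2p+d)}{2p^2v_d}\Big)^{p/(2p+d)},$$
where $v_d$ is the volume of the unit ball. For Lipschitz functions on an interval, this gives $K_*=(c/(Iw_0))^{1/3}$ and $K^\sharp=(2c/(Iw_0))^{1/3}$.

(3) Here is an informal reason for the doubling. In most windows the noise is negligible compared with $\lambda$, but in a few it has norm about $\lambda$. An estimate concerned only with $L_\infty$ can report the midpoint of the values compatible with the data. An estimate with small $L_q$-error must report almost the true value in most windows, and that value may be an endpoint of the compatible range. This happens when the truth is a downward bump and the upward bump is also compatible with the data. The difference of these two bumps has Hölder constant $2c$.

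(4) Condition 3.3 holds for normal errors by direct calculation. It also holds whenever $\log f$ is Lipschitz, because $Ee^{\Lambda_t}=1$ and $\Lambda_t/t\to-f'/f$ boundedly almost everywhere. This covers the logistic, Student, Cauchy and asymmetric Laplace laws.

(5) The results are asymptotic, and the remainders in the proofs decrease very slowly. We have proved convergence of $\Phi_{n,q}(K)$ for $K<K^\sharp$ only when $w$ is constant on $C$; Theorem 3.3(i), (ii) do not need it. We leave open what replaces $K^\sharp$ when $c$ and $p$ are unknown.

## 5. Proofs of the Theorems in Section 3

The letters $M$ and $\kappa$ denote large and small positive constants that may change from line to line. They, and all $o(1)$ terms, are nonrandom and uniform in $\theta\in\Theta$ and $x\in C$. Note that $nh^{2p+d}=\log n$. Fix a smooth function $0\le\chi\le1$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball.

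**PROPOSITION 5.1.** *The following statements hold for any $V$, $c$, $h>0$ and $R\ge1$, with constants independent of $h$ and $R$.*

(a) *Let $e\in2\Theta$ satisfy $\int_Be^2\le M_1h^{2p+d}$ on a closed cube $B\subset V$ with side in $[h,2h]$. Then, on $B$,*
$$|D^ve|\le Mh^{p-[v]}\qquad([v]\le k).\tag{5.1}$$
*The oscillation of $D^ve$ on a subcube of side $\beta h$, $\beta\le1$, is at most $M\beta^\gamma h^{p-[v]}$.*

(b) *Let $\theta,g\in\Theta$, and let $e=g-\theta$ satisfy (5.1) on a closed ball in $V$ with centre $x$ and radius $Rh$. Put $e^\circ=\chi((\cdot-x)/(Rh))\,e$, extended by zero. Then $e^\circ$ satisfies (5.1), and*
$$e^\circ\in(2c+MR^{-\gamma})H,\qquad\theta+e^\circ\in(1+MR^{-\gamma})\Theta .$$

(c) *Let finitely many functions $e_z$ satisfy (5.1) and have supports at mutual distances at least $Rh$. If $\theta$ and all $\theta+e_z$ lie in $t\Theta$, then $\theta+\sum e_z\in(t+MR^{-\gamma})\Theta$.*

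*Proof.* (a) A Taylor polynomial $P$ of $e$ of degree $k$ satisfies $|D^v(e-P)|\le Mh^{p-[v]}$ on $B$. Equivalence of norms on polynomials, after rescaling $B$, gives (5.1). The oscillation bound follows from (5.1) if $[v]<k$, and from the Hölder condition if $[v]=k$.

(b) Write $\chi_R$ for the cutoff. Leibniz's rule gives (5.1) for $e^\circ$. For $[v]=k$, it also shows that $D^ve^\circ-\chi_RD^ve$ is bounded by $Mh^\gamma/R$ and has gradient bounded by $Mh^{\gamma-1}/R$. The $\gamma$-Hölder seminorm of this difference is therefore at most $M/R$.

Put $E=D^ve$. It remains to consider increments between points $y,z$ with $z$ in the ball. For these,
$$\chi_R(y)E(y)-\chi_R(z)E(z)=\chi_R(y)\{E(y)-E(z)\}+E(z)\{\chi_R(y)-\chi_R(z)\}.$$
The last term is at most $MR^{-\gamma}|y-z|^\gamma$ in absolute value, and the first is at most $2c|y-z|^\gamma$. Adding the increment of $D^v\theta$ to the first term gives a convex combination of the increments of $D^v\theta$ and $D^vg$. This is at most $c|y-z|^\gamma$ in absolute value.

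(c) Only pairs $y,z$ in two different supports need attention. For these, the perturbations add at most $Mh^\gamma\le MR^{-\gamma}|y-z|^\gamma$ to the increment of $D^v\theta$. ∎

Part (a) shows that $A<\infty$ and that $\omega_g$ is uniformly bounded. Clearly $A>0$. The substitution $e\mapsto c't^pe(\cdot/t)$ gives
$$\sup\Big\{|D^ue(x)|:e\in c'H,\ \int e^2\le\sigma^2\Big\}=A\,c'^{\,1-2r}\sigma^{2r}.\tag{5.2}$$

**PROPOSITION 5.2.** *Let $I<\infty$ and $t_n\to t>0$. There is a sequence $\eta_n\to0$ with the following property. If $\theta,g\in\Theta$, $x\in C$ and $nI\int_{W(x)}(g-\theta)^2w\le t_n^2\lambda^2$, then*
$$|T(g-\theta)(x)|\le(t^{2r}K^\sharp+\eta_n)\rho_n.\tag{5.3}$$
*If $t=1$, then also*
$$(1-\eta_n)|T(g-\theta)(x)|\le\Omega_n((1-\eta_n)\theta,x).\tag{5.4}$$

*Proof.* By Proposition 5.1(a), $e=g-\theta$ satisfies (5.1) on $W(x)$. Apply part (b) with $R=\ell$. Since $w\ge w_0-o(1)$ on $W(x)$,
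$$e^\circ\in(2c+o(1))H,\qquad\int(e^\circ)^2\le\frac{(t^2+o(1))\lambda^2}{nIw_0}.$$
As $D^ue^\circ(x)=D^ue(x)$, (5.2) gives (5.3). If $t=1$ and $\eta_n\to0$ slowly enough, the function $(1-\eta_n)(\theta+e^\circ)$ is admissible in the definition of $\Omega_n((1-\eta_n)\theta,x)$. This gives (5.4). ∎

In particular,
$$\sup_{\theta,x}\Omega_n(\theta,x)\le(K^\sharp+o(1))\rho_n.\tag{5.5}$$

The next two facts hold under Conditions 3.1 and 3.2 and are proved in the Appendix.

*Fact 5.1.* For each $q$, outside an event of probability at most $Me^{-\kappa\log^2\nu}$, the bin estimate $\tilde\theta$ from $\nu$ observations satisfies
$$\sup_{C'}|\tilde\theta-\theta|\le2\nu^{-p/(2p+d)}\log\nu,\qquad\|D^v(\tilde\theta-\theta)\|_{L_q(C')}\le M\nu^{-(p-[v])/(2p+d)}\quad([v]\le k).$$
The constants may depend on $q$.

*Fact 5.2.* Let $\mathcal F$ be generated by the first two parts of the sample and the design points of the third. On an $\mathcal F$-measurable event of high probability, $\hat I\le\ell$, $\hat I\to I$ uniformly, and $N_Q=(1+o(1))n\int_Qw$ for all cells. On the same event, the $Z_i$ are independent given $\mathcal F$, and
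$$|E(Z_i|\mathcal F)-\theta(X_i)|\le h^p(\log n)^{-\kappa},\qquad\hat I\operatorname{Var}(Z_i|\mathcal F)\le1,\qquad\hat I^{1/2}|Z_i-E(Z_i|\mathcal F)|\le2\sqrt\ell .$$

Call $x\in C$ *calm* if $|Z-\theta|_{W(x)}\le\lambda/\ell$.

**PROPOSITION 5.3.** *Under Conditions 3.1 and 3.2, the following hold with high probability.*

(a) *$\theta\in\mathcal G(x)$ for all $x\in C$, and the points that are not calm have measure at most $e^{-\sqrt{\log n}}$.*

(b) *Given $t_n\to t>0$, for all $e\in2\Theta$ and all windows $W$,*
$$|e|_W\le t_n\lambda\quad\Longrightarrow\quad nI\int_We^2w\le(t+o(1))^2\lambda^2 .$$
*If $I=\infty$, this holds with any fixed finite number in place of $I$.*

*Proof.* Condition on $\mathcal F$ and work on the event of Fact 5.2.

(a) A window contains at most $Mn(\ell h)^d$ design points. The bias of the $Z_i$ therefore contributes at most $M\ell^{(d+1)/2}(\log n)^{-\kappa}\lambda\le\lambda/(2\ell)$ to $|Z-\theta|_W$.

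The centred part is the Euclidean norm of the vector $\zeta$ with coordinates $(\hat IN_Q)^{1/2}\{\bar Z_Q-E(\bar Z_Q|\mathcal F)\}$, $Q\subset W$. Its dimension is at most $\ell^M$. For a unit vector $y$, $\langle y,\zeta\rangle$ is a sum of independent centred variables, each bounded by $n^{-\kappa}$, with total variance at most $1$. Bernstein's inequality gives
$$P(\langle y,\zeta\rangle\ge t\mid\mathcal F)\le2e^{-t^2/2}\qquad(0\le t\le2\lambda).$$
The unit sphere has a $1/(8\ell)$-net with at most $e^{\ell^M}$ points. The maximum of $\langle y,\zeta\rangle$ over this net is at least $(1-1/(8\ell))|\zeta|$. Hence
$$P\big(|Z-\theta|_W\ge(1+1/\ell)\lambda\mid\mathcal F\big)\le\exp\{\ell^M-\lambda^2/2-\lambda^2/(4\ell)\},$$
$$P\big(|Z-\theta|_W>\lambda/\ell\mid\mathcal F\big)\le\exp\{\ell^M-\lambda^2/(32\ell^2)\}\le e^{-2\sqrt{\log n}}.$$
There are at most $Ms^{-d}\le\ell^Me^{\lambda^2/2}$ windows, so a union bound proves the first claim. Fubini's theorem and Markov's inequality prove the second.

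(b) Let $\bar e$ be the step function equal to $\bar e_Q$ on $Q$. The hypothesis gives $nI\int_W\bar e^2w\le(t+o(1))^2\lambda^2$, and hence $\int_W\bar e^2\le Mh^{2p+d}$.

Cover $W$ by cubes $B\subset W$ that are unions of cells and have side in $[h,2h]$. For a Taylor polynomial $P$ of $e$ on $B$,
$$|\bar e-P|\le Mh^p+M(s/h)\sup_B|P|\quad\text{on }B.$$
Equivalence of norms and $s/h\to0$ give $\sup_B|P|\le Mh^p$. Thus Proposition 5.1(a) applies to $e$, and $|e-\bar e|\le Mh^p(s/h)^\gamma\le Mh^p\ell^{-d}$ on $W$. Consequently $n\int_W(e-\bar e)^2w\le M\ell^{-d}\log n=o(\lambda^2)$, and the triangle inequality completes the proof. ∎

*Proof of Theorem 3.1.* Work on the event of Proposition 5.3. Its part (b) and (5.3) give $\hat\Delta\le K\rho_n$. If $I=\infty$, we use here a finite replacement for $I$ so large that the corresponding $K^\sharp$ is less than $K$.

If $g,g'\in\mathcal G(x)$, the pair $g,(g+g')/2$ is admissible in the definition of $\hat\Delta$. Hence $U^+-U^-\le2\hat\Delta$, and the interval in (2.3) is nonempty. Since $U^-\le T(\theta)\le U^+$, every point of that interval is within $\hat\Delta$ of $T(\theta)(x)$. This proves the uniform bound.

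If $x$ is calm, then
$$|g-\theta|_{W(x)}\le(1+2/\ell)\lambda\quad\text{for all }g\in\mathcal G(x).\tag{5.6}$$
So $T(\theta)(x)$ itself lies in the interval in (2.3), and projecting $S_n(x)$ onto that interval cannot increase its error. The remaining points contribute at most $K\rho_ne^{-\sqrt{\log n}/q}=o(n^{-r})$ to the $L_q$-norm. This proves (i).

Part (ii) follows from (i) and Fact 5.1. Along $\lfloor e^{\sqrt i}\rfloor$ the exceptional probabilities are summable, and $n'/n\to1$. The Borel–Cantelli lemma, applied for a sequence $K\downarrow K^\sharp$, gives (iii). ∎

All the lower bounds come from the next proposition. It says that a uniformly accurate estimate must guard, in most places, against perturbations that are absent there.

**PROPOSITION 5.4.** *Assume Conditions 3.1 and 3.3. Fix $K$, $0<\beta<1/5$ and an integer $i_0\ge1$, and put $a=1-\beta$. Let $B_1,\dots,B_N\subset C$ be cubes with disjoint interiors, where $N\ge\kappa h^{-d}$. For each $z$, let $e_{z,0}=0,e_{z,1},\dots,e_{z,i_0}$ be supported in the interior of $B_z$, with*
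$$|e_{z,i}|\le Mh^p,\qquad nI\int e_{z,i}^2w\le a^2\lambda^2 .$$
*Suppose that every function $\theta_\xi=\theta_0+\sum_ze_{z,\xi_z}$ belongs to $\Theta$, where $\theta_0$ may depend on $n$. Draw the $\xi_z$ independently, with probability $1-\beta$ for $0$ and $\beta/i_0$ for each other value.*

*Then, with probability tending to one uniformly over estimates $\hat T$, either $\|\hat T-T(\theta_\xi)\|_\infty>K\rho_n$, or at least $(1-3\beta)N$ of the cubes satisfy*
$$|\hat T-T(\theta_\xi)-D^ue_{z,i}|\le K\rho_n\quad\text{on }B_z,\text{ for every }i.\tag{5.7}$$

*Proof.* The likelihood factorizes over the cubes, so the $\xi_z$ are independent given the data. Call $B_z$ *ambiguous* if every value of $\xi_z$ has posterior probability at least
$$\pi_n=e^{-a\lambda^2/2}=n^{-ad/(2p+d)}.$$

Given $\xi_z=0$, the log likelihood ratio of the value $i$ against $0$ is a sum of $n$ i.i.d. terms. By Condition 3.3, its mean lies in $[-(a^2+o(1))\lambda^2/2,\,0]$ and its variance is $O(\lambda^2)$. By Chebyshev's inequality, with probability $1-o(1)$ all $i_0$ log ratios are within $\lambda^{3/2}$ of their means. Since $a^2<a$, the cube is then ambiguous.

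These bounds are uniform in $z$. By Markov's inequality and the law of large numbers, with probability tending to one at least $(1-2\beta)N$ cubes are ambiguous and have $\xi_z=0$.

Call an ambiguous cube *exposed* if $\sup_{B_z}|\hat T-T(\theta_0+e_{z,i})|>K\rho_n$ for some $i$. This property depends only on the data. If at least $\beta N$ cubes are exposed, posterior independence gives
$$P\big(\|\hat T-T(\theta_\xi)\|_\infty\le K\rho_n\mid\text{data}\big)\le(1-\pi_n)^{\beta N}.$$
The right side tends to zero, because $N\pi_n\to\infty$. Finally, an ambiguous cube that is not exposed and has $\xi_z=0$ satisfies (5.7). ∎

*Proof of Theorem 3.2.* Fix a small $\beta$ and put $a=1-\beta$. There is a compactly supported $e\in H$ with $\int e^2\le1$ and $D^ue(0)>A-\beta$. To obtain it, take a nearly extremal function $e_1$ for $A$. Apply Proposition 5.1(a), (b) with $V=R^d$, $h=1$, $c=1/2$, $g=-\theta=e_1/2$ and $R$ large, and divide the result by $1+MR^{-\gamma}$.

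Choose a cube $C_0\subset C$ on which $w\le(1+\beta)w_0$. For $j=1,2$, put
$$b_j(x)=jac\,h_j^p\,e(x/h_j),\qquad\text{where}\quad nI(1+\beta)w_0(jac)^2h_j^{2p+d}=a^2\lambda^2 .$$
Each $h_j$ is a constant multiple of $h$, and
$$D^ub_j(0)=(j^{1-2r}K_*-O(\beta))\rho_n .$$
Pack $C_0$ with cubes $B_z$ of side $Lh$ and centres $x_z$. For $L$ fixed and large, $b_j(\cdot-x_z)$ is supported inside $B_z$ and satisfies the size conditions of Proposition 5.4. By Proposition 5.1(c), all sums $j^{-1}\sum_z\sigma_zb_j(\cdot-x_z)$ with $\sigma_z\in\{-1,0,1\}$ belong to $\Theta$.

For (i), take $\theta_0=0$ and the two perturbations $\pm b_1(\cdot-x_z)$. For small $\beta$ we have $D^ub_1(0)>K\rho_n$, so (5.7) fails at $x_z$ in every cube. The first alternative in Proposition 5.4 therefore has probability tending to one.

For (ii), take $\theta_0=-\frac12\sum_zb_2(\cdot-x_z)$ and the single perturbation $b_2(\cdot-x_z)$. For small $\beta$, continuity of $D^ue$ gives $\kappa>0$ such that
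$$D^ub_2(x-x_z)\ge(K+\kappa)\rho_n\qquad\text{whenever }|x-x_z|\le\kappa h.\tag{5.8}$$
In a cube satisfying (5.7), the error of $\hat T$ is at least $\kappa\rho_n$ on this ball. Any $(1-3\beta)N$ of these balls have total measure bounded away from zero, so the $L_1$-error exceeds $b\rho_n$ for some $b>0$.

In both parts, the supremum over $\Theta$ is at least the average over the prior. ∎

*Proof of Theorem 3.3.* (i) Work on the event of Proposition 5.3. Apply its part (b) and (5.3), with $t=2$, to pairs in $\mathcal G(x)$. Since $2^{2r}K^\sharp=2K_*$,
$$U^+-U^-\le(2K_*+o(1))\rho_n\le2\Delta .$$
The interval in (2.3) is thus nonempty, and the uniform bound follows as before. Projection onto an interval is a contraction, so
$$|\hat T_n-T(\theta)|\le|S_n-T(\theta)|+\big(\max\{U^+-T(\theta),\,T(\theta)-U^-\}-K\rho_n\big)_+ .$$
At a calm point $x$, (5.6), Proposition 5.3(b) and Proposition 5.2 bound the maximum by $\Omega_n((1-\eta_n)\theta,x)+o(\rho_n)$. The function $(1-\eta_n)\theta$ lies in $\Theta$ and does not depend on $x$. The points that are not calm contribute $o(\rho_n)$ to the $L_q$-norm, and so does $S_n-T(\theta)$, by Fact 5.1. This proves (i).

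(ii) Fix a small $\beta$, put $a=1-\beta$, and choose $\theta_n\in\Theta$ attaining $\Phi_{n,q}(K)$ to within $\beta$. By Proposition 5.1(a), every difference $e=g-\theta_n$ admissible in $\Omega_n(\theta_n,\cdot)$ satisfies (5.1) on $C'$, with a constant independent of $\beta$.

Choose $R$ large, and then $L$ much larger. Pack $C$ with cubes $B_z$ of side $Lh$. The *core* of $B_z$ consists of its points at distance at least $2Rh$ from its boundary. We take $L$ so large that the core has at least a fraction $1-\beta$ of the volume. Cut each core into $i_0$ equal subcubes $B_{z,i}$ of side at most $\beta h$, with $i_0$ independent of $n$.

For each subcube, choose a point $x\in B_{z,i}$ and an admissible difference $e$ with $|D^ue(x)|\ge\sup_{B_{z,i}}\Omega_n(\theta_n,\cdot)-\beta\rho_n$. Let $e^\circ$ be its cutoff at $x$ with radius $Rh$, and set $e_{z,i}=ae^\circ$. The cutoff equals one near $B_{z,i}$. The oscillation bound in Proposition 5.1(a), together with (5.5), gives
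$$|D^ue_{z,i}|\ge\Omega_n(\theta_n,\cdot)-M\beta^\gamma\rho_n\quad\text{on }B_{z,i},\tag{5.9}$$
with $M$ independent of $\beta$.

Take $\theta_0=a\theta_n$. By Proposition 5.1(b), (c), all $\theta_\xi$ lie in $a(1+MR^{-\gamma})\Theta$, which is contained in $\Theta$ for large $R$. So Proposition 5.4 applies. In its second alternative, (5.7) and (5.9) give
$$|\hat T-T(\theta_\xi)|\ge\big(\Omega_n(\theta_n,\cdot)-K\rho_n\big)_+-M\beta^\gamma\rho_n$$
on a subset of $C$ of measure at least $1-5\beta$. Using (5.5) on the complement, we obtain
$$\|\hat T-T(\theta_\xi)\|_q\ge\big(\Phi_{n,q}(K)-M\beta^\gamma-M\beta^{1/q}\big)\rho_n .$$
A sufficiently small $\beta$ proves (ii).

(iii) For $K\ge K^\sharp$, use (5.5). For $K<K^\sharp$, take $\theta_0$ from the proof of Theorem 3.2(ii), whose construction did not use Condition 3.3. By (5.8), $\Omega_n(\theta_0,\cdot)\ge(K+\kappa)\rho_n$ on a set of measure bounded away from zero.

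Now let $w=w_0$ on $C$, put $\tau=K/K_*$, and write $\Gamma(L)$ for the supremum in the definition of $\varphi_q(\tau)^q$. Translation invariance of $H$ and boundedness of $\omega_g$ give $\Gamma(L')\le\Gamma(L)+ML/L'$ for $L'\ge L$. Hence $\Gamma(L)$ converges.

Define $h_*$ by $nIw_0c^2h_*^{2p+d}=\lambda^2$, so that $ch_*^{p-m}=K_*\rho_n/A$. Apply (5.4) to the functions $\theta=ch_*^pg(\cdot/h_*)$, $g\in H$, and to the perturbations admissible in $\omega_g$, rescaled in the same way. This gives
$$\Phi_{n,q}(K)\ge K_*\Gamma(1/h_*)^{1/q}-o(1).$$

For the reverse inequality, fix $L$. Take any $\theta_n\in\Theta$ and any cubes $x_n+h_*[0,L]^d\subset C$. Subtract from $\theta_n(x_n+h_*\cdot)/(ch_*^p)$ its Taylor polynomial of degree $k$ at $0$. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^k$ to some $g\in H$.

Differences admissible in $\Omega_n(\theta_n,\cdot)$, rescaled in the same way, are also locally precompact, by Proposition 5.1(a). Each of their limits $e$ satisfies $g+e\in H$ and $\int e^2\le1$. Along the subsequence we therefore have
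$$\limsup\rho_n^{-1}\Omega_n(\theta_n,x_n+h_*y)\le K_*\omega_g(y)/A\qquad(y\in[0,L]^d).$$
By Fatou's lemma and (5.5), the average of $(\rho_n^{-1}\Omega_n(\theta,\cdot)-K)_+^q$ over such a cube is at most $K_*^q\Gamma(L)+o(1)$, uniformly in $\theta$ and in the cube. Packing $C$ with these cubes gives $\limsup\Phi_{n,q}(K)^q\le K_*^q\Gamma(L)$. Now let $L\to\infty$. ∎

*Proof of Theorem 3.4.* For a cell $Q$, consider the observations of the second part with $X_i\in Q$. Let $\hat f_Q$ be the proportion of them with $|Y_i-\tilde\theta(X_i)|\le h^p$, divided by $2h^p$. On $Q$, replace (2.1) and the weight $\hat I$ in (2.2) by
$$Z_i=\tilde\theta(X_i)+\frac{\alpha-1\{Y_i\le\tilde\theta(X_i)\}}{\hat f_Q},\qquad\hat I_Q=\frac{\hat f_Q^2}{\alpha(1-\alpha)+1/\ell}.$$
The proof of Fact 5.1 uses only that the conditional density is bounded above and away from zero near $0$, so it remains valid. Step 4 of the Appendix proves Fact 5.2 with $\hat I_Q=J(x)+o(1)$, uniformly over cells and $x\in Q$.

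Given these facts, the preceding proofs use only that $w$ is bounded above and away from zero on $C'$, and that $Iw$ is continuous and positive there. They therefore apply with $Jw$ in place of $Iw$.

For the asymmetric Laplace errors, the conditional Fisher information is $J(x)$. These laws are rescalings of one law by factors in a compact subset of $(0,\infty)$, so the expansions in Condition 3.3 hold uniformly in $x\in C$. This is all that Proposition 5.4 requires. ∎

## Appendix

*Step 1 (proof of Fact 5.1).* Put $\sigma=\nu^{-p/(2p+d)}$, and condition on which observations fall in each bin. Outside an event of probability at most $M\exp(-\nu^\kappa)$, every bin contains $N\ge\kappa\sigma^{-2}$ observations.

Fix a bin and a Taylor polynomial $P$ of $\theta$ on it, so that $|P-\theta|\le M\sigma$. Let $G$ range over polynomials of degree at most $k$ with sup-norm $1$ on the bin. Along the ray from $P$ in direction $G$, a subgradient of the average check loss at $P+t\sigma G$ is
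$$N^{-1}\sum_iG(X_i)\big(1\{Y_i\le P(X_i)+t\sigma G(X_i)\}-\alpha\big).\tag{A.1}$$
The conditional mean of $G(X_i)^2$ is at least $\kappa$, and the error density is bounded above and away from zero near $0$. Thus, for a large constant $t_0$ and $t_0\le t\le\log\nu$, the mean of (A.1) is at least $\kappa t\sigma-M\sigma\ge\kappa t\sigma/2$.

Each summand is the product of a bounded polynomial and a shifted indicator from a VC class. The class of summands therefore has polynomial uniform covering numbers, with constants depending only on $d$ and $k$. For such a bounded class, the expected maximal deviation of empirical means is at most $M/\sqrt N$ [16, Theorem 2.14.1]. After enlarging $t_0$, the bounded differences inequality shows that (A.1) is positive for all $G$ with probability at least $1-e^{-\kappa t^2}$.

By convexity, the variable $\Xi=\sigma^{-1}\sup_{\rm bin}|\tilde\theta-P|$ then satisfies
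$$P(\Xi>t)\le e^{-\kappa t^2}\qquad(t_0\le t\le\log\nu).$$
A union bound at $t=\log\nu$ gives the uniform assertion.

The variables $\min(\Xi,\log\nu)^q$ are conditionally independent across bins and have bounded means. By Hoeffding's inequality, their average is at most $M$ outside an event of probability at most $\exp(-\nu^\kappa)$. On each bin, equivalence of norms on polynomials gives $|D^v(\tilde\theta-\theta)|\le M(1+\Xi)\nu^{-(p-[v])/(2p+d)}$. The $L_q$ assertion follows.

*Step 2 (the estimated information).* Put $\delta=\theta-\tilde\theta$. By Fact 5.1 with $\nu=n_1$, with high probability
$$\sup_{C'}|\delta|\le2h^p\log n,\qquad\int_{C'}|\delta|\le h^p(\log n)^{-\kappa}.\tag{A.2}$$
Let $\mu_j,a_j,v_j$ be the means of $\psi_j(\varepsilon),\psi_j'(\varepsilon),\psi_j(\varepsilon)^2$. By Hoeffding's inequality, with high probability all the averages from the second part, for $j\le\ell$, are within $n_1^{-1/2}\log n\le h^pn^{-\kappa}$ of their conditional means. The functions averaged are Lipschitz with constant at most $2$, so (A.2) gives
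$$|\hat\mu_j-\mu_j|+|\hat a_j-a_j|+|\hat v_j-v_j|\le Mh^p(\log n)^{-\kappa}\qquad(j\le\ell).\tag{A.3}$$
Hence $\hat I=\max_{j\le\ell}a_j^2/(v_j+1/\ell)+o(1)$. This maximum is at most $I$. If $I'<I$, the density of the multiples of the $\psi_j$ gives an index with $a_j^2>I'v_j$, so the maximum eventually exceeds $I'$. Thus $\hat I\to I$. It follows that $|\hat a|\ge\kappa/\sqrt\ell$. Also $\hat I\le\ell$, because $|\hat a|\le1$.

*Step 3 (completion of Fact 5.2).* The assertion about $N_Q$ follows from Bernstein's inequality, since $ns^d\ge n^\kappa$ and $n_1=o(n)$. Conditional independence is clear. For the selected index $j$, Taylor's formula gives
$$E(Z_i|\mathcal F)-\theta(X_i)=\frac{\mu_j-\hat\mu+(a_j-\hat a)\delta(X_i)+O(\delta(X_i)^2)}{\hat a}.$$
By (A.2) and (A.3), this is at most $h^p(\log n)^{-\kappa}$ in absolute value, after decreasing $\kappa$. Next,
$$\operatorname{Var}(Z_i|\mathcal F)\le\frac{v_j+2|\delta(X_i)|}{\hat a^2}\le\frac{\hat v+1/\ell}{\hat a^2}=\frac1{\hat I}.$$
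Finally, $\hat I^{1/2}|Z_i-E(Z_i|\mathcal F)|\le2\hat I^{1/2}/|\hat a|\le2\sqrt\ell$.

*Step 4 (errors depending on the regressor).* Assume Condition 3.4 and work on the event (A.2). Given the first part and the design, the mean of $\hat f_Q$ is an average of values $f(t|x')$ with $x'\in Q$ and $|t|\le3h^p\log n$. It is therefore $f(0|x)+O(n^{-\kappa})$ for all $x\in Q$.

With high probability, the count defining $\hat f_Q$ has conditional mean of order $n_1s^dh^p\ge n^\kappa$ in every cell. Bernstein's inequality then gives $\hat f_Q=f(0|x)+O(n^{-\kappa})$ for all cells, with high probability. In particular, $\hat I_Q=J(x)+o(1)\le\ell$.

For $X_i\in Q$, the mean value theorem gives a $t$ between $0$ and $-\delta(X_i)$ such that
$$E(Z_i|\mathcal F)-\theta(X_i)=\delta(X_i)\{f(t|X_i)/\hat f_Q-1\}=O(h^pn^{-\kappa}).$$
The indicator in $Z_i$ has conditional variance at most $\alpha(1-\alpha)+M|\delta(X_i)|\le\alpha(1-\alpha)+1/\ell$, and it differs from its mean by at most $1$. These give the remaining two bounds of Fact 5.2. ∎
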